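# Good randomized binary forecasts come from a single recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk and Shafer showed that a randomizing forecaster of binary outcomes can defeat any sceptic who discloses his betting rule before each round and never risks going into debt. We prove their theorem, and its finitary form, using a first-order recursion and one identity. The forecaster's probabilities are found without a minimax or fixed-point theorem, a search for a change of sign, or a bound on the sceptic's stakes.

## 1 Introduction

In the game-theoretic framework of Shafer and Vovk (2001), one tests probability forecasts by betting against them. Vovk and Shafer (2005, 2007) proved that a forecaster who may randomize can pass any such test, provided he is shown the betting rule before he moves. This article gives a simpler proof.

Section 2 states the game, and Section 3 points out what its rules demand of a proof. Section 4 proves Vovk and Shafer's main result and its finitary form, Theorems 3 and 4 of their 2007 working paper, using no earlier result. Section 5 compares the proof with its predecessors.

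Those predecessors are of three kinds. The original proof applies von Neumann's minimax theorem to a discretized game, as Hart (see Foster and Vohra 1998) and Fudenberg and Levine (1999) had done for calibration. This method remains in use for related one-round inequalities (Liu et al. 2026, Lemma 2.2). A second proof smooths the sceptic's bets and applies the Knaster–Kuratowski–Mazurkiewicz theorem (Vovk 2007; see also Kakade and Foster 2004).

The third kind is the simplest known to us. It finds two nearby forecasts at which the sceptic bets in opposite directions, and it randomizes between them. Foster (1999) used two neighbouring forecasts to obtain calibration, and Vovk and Shafer (2007, Theorem 5) used two nearby forecasts in the present game. The cleanest version is the forecast hedging of Foster and Hart (2021, Sections 1.2 and 5).

Our forecaster never asks in which direction the sceptic is betting. He gives weight to every point of a grid, so that the weighted payoff at each point under outcome 1 equals the weighted payoff at the next point under outcome 0. The expected payoffs under the two outcomes are then partial sums of one list of numbers, and the total of that list can be computed exactly.

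Two appendices treat Vovk and Shafer's supplements to their theorem. Appendix A uses an urn to handle any finite set of outcomes, in the version of the game where the forecast must come from the support of the announced distribution. Appendix B recalls the known two-point argument, which shows that very little randomization is needed. Our recursion does not give that refinement.

## 2 The forecasting game

The following perfect-information game is from Vovk and Shafer (2007, Section 3.3). Sceptic bets against the forecasts $p_n$, and his capital is $\mathcal K_n$. Forecaster bets against the claim that $p_n$ is drawn from $P_n$, and his capital is $\mathcal F_n$.

> **Binary Forecasting Game II**
>
> **Players:** Sceptic, Forecaster, Reality, Random Number Generator
>
> **Protocol:** Start with $\mathcal K_0=\mathcal F_0=1$. On round $n=1,2,\dots$:
>
> 1. Sceptic chooses a function $S_n:[0,1]\to\mathbb R$.
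> 2. Forecaster chooses a probability measure $P_n$ on $[0,1]$.
> 3. Reality chooses $x_n\in\{0,1\}$.
> 4. Forecaster chooses a Borel function $f_n:[0,1]\to\mathbb R$ with $\int f_n\,dP_n\le0$.
> 5. Random Number Generator chooses $p_n\in[0,1]$.
> 6. $\mathcal K_n:=\mathcal K_{n-1}+S_n(p_n)(x_n-p_n)$ and $\mathcal F_n:=\mathcal F_{n-1}+f_n(p_n)$.
>
> **Restrictions:** Neither Sceptic nor Forecaster may make a move that could leave his own capital negative.
>
> **Winner:** Forecaster wins if $\mathcal K_n$ is bounded or $\mathcal F_n\to\infty$.

Thus Sceptic defeats Forecaster only by discrediting the forecasts while the random number generator escapes being discredited. A strategy is *internal* if it uses nothing but the moves already made.

## 3 What the rules demand of a proof

### 3.1 Sceptic's stakes

The only condition on $S_n$ is

$$\mathcal K_{n-1}+S_n(p)(x-p)\ge0\qquad\text{for all }p\in[0,1],\ x\in\{0,1\}.\tag{1}$$

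So $S_n$ need not be measurable. It need not be bounded either: the move $S_1(p):=1/p$ for $p>0$, with $S_1(0):=0$, satisfies (1). The original minimax proof takes boundedness to follow from (1) and uses it to choose a grid. The proofs in Vovk (2007) and in Theorem 5 of Vovk and Shafer (2007) do not use boundedness, and ours will not.

### 3.2 Random Number Generator's freedom

The protocol allows $p_n$ to fall outside the support of $P_n$. The earlier proofs disregard this possibility or, in the case of Vovk (2007), exclude it by rule. We allow it. The only cost is that $f_n$ must be given suitable values off the support, which we do in (6) below.

## 4 Forecaster's winning strategy

**Theorem 1** *In Binary Forecasting Game II, Forecaster can win with an internal strategy.*

**Proof** Fix $\epsilon>0$ and write $L_n:=(1+\epsilon)\mathcal F_n$. We first show how Forecaster can maintain the inequality $L_n>\mathcal K_n$, which holds for $n=0$.

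Suppose it holds after round $n-1$. Take the least integer $N\ge2$ for which

$$c:=\Bigl(1-\frac1N\Bigr)L_{n-1}>\mathcal K_{n-1},\tag{2}$$

and set $g_x(p):=c+S_n(p)(x-p)$. This exceeds the capital Sceptic will have after forecast $p$ and outcome $x$, so it is positive. It also satisfies

$$p\,g_1(p)+(1-p)\,g_0(p)=c.\tag{3}$$

Let $P_n$ give weight $w_i$ to the point $i/N$, for $i=1,\dots,N-1$, where

$$w_{i+1}\,g_0\Bigl(\frac{i+1}N\Bigr)=w_i\,g_1\Bigl(\frac iN\Bigr)\qquad(1\le i\le N-2)\tag{4}$$

and $w_1>0$ is scaled so that the weights add to one. By (4), there is a single list of positive numbers $m_0,\dots,m_{N-1}$ such that

$$w_i\,g_0(i/N)=m_{i-1}\quad\text{and}\quad w_i\,g_1(i/N)=m_i\qquad(1\le i\le N-1).$$

Averaging (3) with respect to $P_n$ gives

$$c=\sum_{i=1}^{N-1}\Bigl(\frac iN\,m_i+\frac{N-i}N\,m_{i-1}\Bigr)=\Bigl(1-\frac1N\Bigr)\sum_{i=0}^{N-1}m_i,\tag{5}$$

because every $m_i$, including the first and the last, has coefficient $\frac iN+\frac{N-i-1}N$. So the $m_i$ add up to $L_{n-1}$. For either $x$, the integral $\int g_x\,dP_n$ is the sum of all but one of them, and hence is less than $L_{n-1}$.

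Once $x_n$ is known, set

$$g(p):=\begin{cases}g_{x_n}(p)&\text{if $p$ is rational,}\\ c/\bigl(p(1-p)\bigr)&\text{otherwise.}\end{cases}\tag{6}$$

This function is Borel, agrees with $g_{x_n}$ on the support of $P_n$, and is at least $g_{x_n}$ everywhere, by (3). Forecaster plays $f_n:=(g-L_{n-1})/(1+\epsilon)$. Then $\int f_n\,dP_n\le0$, and for every choice of $p_n$,

$$L_n=g(p_n)\ge g_{x_n}(p_n)>\mathcal K_n\ge0.$$

So the move is legal and the inequality is maintained.

Under this strategy, $\mathcal F_n$ is unbounded whenever $\mathcal K_n$ is. To obtain a capital that tends to infinity, let $\tau_k$ be the first $n$ with $\mathcal F_n\ge2^k$, or $\infty$ if there is none, for $k=1,2,\dots$. Forecaster computes $P_n$, $f_n$ and $\mathcal F_n$ as before and still plays $P_n$, but he multiplies his bet $f_n$ by $\sum_{k:\,\tau_k\ge n}2^{-k}$, a factor known before round $n$. His actual capital is then

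$$\sum_{k=1}^\infty2^{-k}\mathcal F_{\min(n,\tau_k)}.$$

Every term is nonnegative. If $\mathcal K_n$ is unbounded, every term is eventually at least 1, and so the sum tends to infinity. ∎

The last paragraph is a standard device (Shafer and Vovk 2001, Lemma 3.1). The plan of having Forecaster copy Sceptic's payoff, less a small charge, is Vovk and Shafer's. Equation (4) has the form of the detailed balance condition for a birth-and-death chain, and Foster and Vohra (1998) already obtained forecast probabilities from balance equations, built in their case from accumulated regrets. What we believe to be new is the choice (4) and the identity (5).

The strategy in the first part of the proof gives the finitary form of the result.

**Theorem 2** *Let $\epsilon>0$. In Binary Forecasting Game II, Forecaster has an internal strategy under which $\mathcal K_n<(1+\epsilon)\mathcal F_n$ for all $n$.*

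## 5 Discussion

### 5.1 An example

Suppose $L_{n-1}=4$ and $\mathcal K_{n-1}=2.8$, so that $N=4$ and $c=3$. Let Sceptic play $S_n(p)=4$ for $p<1/2$ and $S_n(p)=-4$ otherwise. With Reality's help, this move gains at least 2 against any nonrandomized forecast. The recursion gives the following values.

| $p$ | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|
| $g_0$ | 2 | 5 | 6 |
| $g_1$ | 6 | 1 | 2 |
| $12w$ | 5 | 6 | 1 |
| $12w\,g_0$ | 10 | 30 | 6 |
| $12w\,g_1$ | 30 | 6 | 2 |

The last two rows are overlapping parts of the list $10,30,6,2$. Its total is $48=12L_{n-1}$, as (5) says it must be.

### 5.2 In what sense is the proof simpler?

Each of the earlier proofs does three things before its final step. It shows that a suitable mixture or location exists, using minimax, topology, or a change of sign. It estimates the error caused by discretization or smoothing. And it makes these errors summable over the rounds.

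Here the first task disappears, because (4) defines the weights whatever Sceptic does. The second is replaced by the identity (5). The third is absorbed into (2): a forecaster who is strictly ahead can afford a fine enough grid and remain strictly ahead. The same lead makes $g_0$ and $g_1$ positive, so the recursion has no degenerate cases.

The two-point argument is also short and elementary, so our gain over it is smaller than our gain over the minimax and topological proofs. It treats the two endpoints separately, locates a change of sign in the remaining case, solves for the weights, and then bounds a remainder that depends on Sceptic's stakes. Our proof solves for the weights and adds. Appendix B sets out the two-point argument in the same notation, so that the reader can compare them.

### 5.3 How regular can Forecaster's bets be?

Vovk and Shafer note that $f_n$ can be made continuous and piecewise linear. Their argument leaves $f_n$ arbitrary off a finite set, and so presumes that $p_n$ is taken from that set. Under the same convention our proof gives the same conclusion: replace (6) by linear interpolation of $g_{x_n}$ between the grid points, held constant beyond the first and the last.

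## A Finitely many outcomes

Let Reality choose from a finite set $\Omega$ of $d\ge2$ outcomes, and let forecasts be probability vectors $p$ on $\Omega$. Sceptic announces a real payoff $S_n(x,p)$ satisfying

$$\sum_{x\in\Omega} p(x)S_n(x,p)\le0\quad\text{and}\quad\mathcal K_{n-1}+S_n(x,p)\ge0$$

for all $p$ and $x$, and his capital changes by $S_n(x_n,p_n)$. Following Vovk (2007), we require in this appendix that $P_n$ have finite support and that $p_n$ belong to it. The other rules are unchanged.

The next result is known (Vovk and Shafer 2007, Section 4; Vovk 2007). We prove it with a tilted Pólya urn. The general idea of averaging over simulated play goes back to Brown (1951).

**Theorem 3** *When $\Omega$ is finite and $p_n$ must lie in the finite support of $P_n$, the conclusions of Theorems 1 and 2 hold.*

**Proof** Given $L_{n-1}>\mathcal K_{n-1}$, let $c$ be the average of these two numbers and set $g_x(p):=c+S_n(x,p)$. Then $g_x(p)>0$ and $\sum_xp(x)g_x(p)\le c$.

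Think of the outcomes as colours, and start an urn with one ball of each. When it holds $t$ balls in proportions $\pi_t$, add a ball whose colour is $x$ with probability proportional to $\pi_t(x)g_x(\pi_t)$. This probability is at least $\pi_t(x)g_x(\pi_t)/c$.

Fix $x$, and award $1/j$ whenever a ball of colour $x$ joins $j$ others of that colour. At step $t$ we have $j=t\pi_t(x)$, so the conditional expectation of the award is at least $g_x(\pi_t)/(ct)$. No value of $j$ is rewarded twice, so steps $t=d,\dots,N$ together yield at most $H_N:=1+\frac12+\dots+\frac1N$. Therefore

$$\sum_{t=d}^N\frac1t\,\mathbb E\,g_x(\pi_t)\le cH_N.$$

Let $P_n$ be the mixture of the distributions of $\pi_d,\dots,\pi_N$ with weights proportional to $1/t$. It has finite support, and for every $x$,

$$\int g_x\,dP_n\le\frac{cH_N}{H_N-H_{d-1}}.$$

Since $H_N\to\infty$, there is a least $N\ge d$ for which the right-hand side is at most $L_{n-1}$, and Forecaster uses this $N$. He plays $f_n:=(g_{x_n}-L_{n-1})/(1+\epsilon)$ on the support of $P_n$ and $f_n:=0$ elsewhere. Then $\int f_n\,dP_n\le0$ and $L_n=g_{x_n}(p_n)>\mathcal K_n$. The last paragraph of the proof of Theorem 1 applies unchanged. ∎

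## B Two neighbouring forecasts

We return to the binary game. The following refinement is Theorem 5 of Vovk and Shafer (2007). The choice of $P_n$ in the proof is Foster and Hart's (2021); we only fit it to the notation of Section 4.

**Theorem 4** *Given positive numbers $\epsilon_1,\epsilon_2,\dots$, the strategy in Theorem 2 can be chosen so that each $P_n$ is supported by one point or by two points less than $\epsilon_n$ apart.*

**Proof** In (2), require also that $1/N<\epsilon_n$. It suffices to find $P_n$, supported by one point or two adjacent points of $\{0,1/N,\dots,1\}$, with $\int g_x\,dP_n\le L_{n-1}$ for both $x$. The move $f_n$ is then defined as before.

If $S_n(0)\le0$, put all the weight on 0. Failing this, if $S_n(1)\ge0$, put it all on 1. In both cases $\int g_x\,dP_n\le c<L_{n-1}$.

Otherwise there are grid points $a$ and $b=a+1/N$ with $S_n(a)>0\ge S_n(b)$. Give them nonnegative weights $u$ and $v$, adding to one, such that $uS_n(a)=-vS_n(b)$, and call this common value $s$. Then

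$$\int g_x\,dP_n=c+s(x-a)-s(x-b)=c+\frac sN.$$

It remains to bound $s$. Since $g_0(a)$ and $g_1(b)$ are positive, we have $aS_n(a)\le c$ and $-(1-b)S_n(b)\le c$. Multiplying these inequalities by $u$ and $v$ and adding gives $(1-1/N)s\le c$, that is, $s\le L_{n-1}$. Hence $c+s/N\le L_{n-1}$. ∎
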